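# Tight Bounds for Weighted Independent Set at Weighted Inductiveness Near One, Assuming Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kako, Ono, Hirata and Halldórsson defined the weighted inductiveness $\delta_w$ of a graph and obtained approximation ratio $(\delta_w+1)/2$ for the weighted independent set problem. The parameter is real-valued, and the problem is solved exactly when $\delta_w\le 1$. We determine how far their ratio can be improved just above this point. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time for $\delta_w\le1+\epsilon$ is
$$1+\frac{\epsilon}{2}-\Theta\Big(\frac{\epsilon}{\log(1/\epsilon)}\Big)\qquad(\epsilon\to0).$$
Under these assumptions, their algorithm is therefore optimal to first order, including the constant $1/2$. The algorithm that attains the second-order term needs no assumption.

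## 1 Introduction

The weighted independent set problem asks for a heaviest set of pairwise non-adjacent vertices in a vertex-weighted graph. Hochbaum [9] combined linear programming with a greedy step to obtain ratio $(\delta+1)/2$ on $\delta$-inductive graphs. Kako, Ono, Hirata and Halldórsson [10] replaced the degree of a vertex by the weight of its neighborhood divided by its own weight. This leads to the weighted inductiveness $\delta_w$ and the weighted average degree $\overline d_w$. Their algorithm WGL has ratios $(\delta_w+1)/2$ and $(\overline d_w+1)/2$. They also obtained ratio $O(\delta_w\log\log\delta_w/\log\delta_w)$ by semi-definite programming (SDP), so WGL is far from optimal for large $\delta_w$.

The known lower bounds come from unweighted graphs of maximum degree $\Delta$, through the inequality $\delta_w\le\Delta$. The problem is APX-hard for $\Delta=3$ [1]. Austrin, Khot and Safra [2] proved hardness $\Omega(\Delta/\log^2\Delta)$ under the Unique Games Conjecture (UGC), and Bhangale and Khot [5] removed the conjecture. An algorithm of Bansal, Gupta and Guruganesh [3] nearly matches this bound for fixed $\Delta$. None of these results applies to $1<\delta_w<2$, since an unweighted graph with $\delta_w<2$ is a forest. For this range we know of no earlier hardness result and of no ratio better than $(\delta_w+1)/2$.

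In this paper, we determine the behavior at the lower end of this range. For $\delta_w=1+\epsilon$, the ratio of WGL is $1+\epsilon/2$. We show that it can be lowered by $\Omega(\epsilon/\log(1/\epsilon))$, and that under the UGC an improvement of larger order is NP-hard. A proof of the UGC has been announced in a recent preprint [18]. With that result, the NP-hardness is unconditional.

Section 2 collects definitions. In Section 3 we prove, under the UGC, that ratio $1+\epsilon/2-C\epsilon/\ln(1/\epsilon)$ is NP-hard for all small $\epsilon$. In Section 4 we give a randomized algorithm with ratio $1+\epsilon/2-c\epsilon/\ln(2/\epsilon)$ for $0<\epsilon\le1$. Here $C$ and $c$ are positive absolute constants, which we do not optimize. Section 5 shows that $\overline d_w$ behaves differently: for graphs without isolated vertices, the first-order constant $1/2$ can be lowered to $1/3$.

## 2 Preliminaries

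### 2.1 Definitions

Let $G=(V,E)$ have positive vertex weights $w_v$. We write $w(X)$ for the weight of $X\subseteq V$, $W$ for $w(V)$, and $\alpha_w(G)$ for the maximum weight of an independent set. Given an ordering of $V$, let $N^+(v)$ be the set of neighbors of $v$ that come after $v$. By [10, Theorem 1], $\delta_w(G)\le1+\epsilon$ holds exactly when some ordering satisfies
$$w(N^+(v))\le(1+\epsilon)w_v\quad\text{for all }v\in V. \tag{1}$$
Such an ordering can be found in polynomial time. The weighted average degree is $\overline d_w=\sum_v w_vd(v)/W$, where $d(v)$ is the degree of $v$.

A randomized algorithm has ratio $\rho$ if the expected weight of its output is at least $\alpha_w/\rho$ on every input. We denote the standard normal distribution function by $\Phi$.

### 2.2 Greedy algorithm and linear programming

Scan the vertices in an ordering satisfying (1), and select each vertex that has no neighbor already selected. We call the result $S$ the *greedy set*. Every other vertex lies in $N^+(s)$ for some $s\in S$, so
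$$w(S)\ge W/(2+\epsilon). \tag{2}$$
This applies to every induced subgraph as well. The algorithm WG of [10] has the same guarantee, and its output also has weight at least $W/(\overline d_w+1)$.

**Theorem 1 (Nemhauser and Trotter [17]).** *In polynomial time one can find an independent set $V_1$ and a disjoint induced subgraph $H$, with no edge between them, such that $\alpha_w(G)=w(V_1)+\alpha_w(H)$ and $\alpha_w(H)\le w(V(H))/2$.*

## 3 Hardness of approximation

### 3.1 Previous results

A *unique game* consists of a bipartite graph with sides $A$ and $B$, a probability distribution on its edges, and a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ for each edge. A labeling $L:A\cup B\to[R]$ satisfies $e=(u,v)$, where $u\in A$ and $v\in B$, if $\pi_e(L(v))=L(u)$. The *value* of the game is the maximum, over labelings, of the probability that a random edge is satisfied.

The UGC [12] states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

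A *$\kappa$-restriction* is a random string $z\in\{1,-1,*\}^R$ with independent coordinates. Each coordinate is $*$ with probability $\kappa$ and is a uniform sign otherwise. A *completion* of $z$ replaces the stars by independent uniform signs. The string $-z$ has the same stars and the opposite signs.

For $f:\{\pm1\}^R\to[0,1]$, let $f[z]$ be the mean of $f$ over the completions of $z$. The influence of coordinate $i$ is $\mathrm{Inf}_i(f)=\sum_{K\ni i}\hat f(K)^2$. We use the following case of [15, Theorem 1.14 and Proposition 1.15], for the space in Example 2.6 of that paper.

**Theorem 2 (Mossel [15]).** *For $0<\kappa<1$ and $\xi>0$ there is $\tau>0$, independent of $R$, with the following property. Let $x$ be a completion of a $\kappa$-restriction $z$. If all influences of $f:\{\pm1\}^R\to[0,1]$ are at most $\tau$, then every $\mathcal B\subseteq\{1,-1,*\}^R$ satisfies*
$$\mathbb E[f(x)1_{\mathcal B}(z)]\ge\Pr\big[X\le\Phi^{-1}(\mathbb Ef),\ Y\ge\Phi^{-1}(1-\Pr[z\in\mathcal B])\big]-\xi,$$
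*where $X,Y$ are jointly normal standard variables with correlation $\sqrt{1-\kappa}$.*

Testing on random subcubes is an idea of Bansal and Khot [4]. Related tests give hardness depending on the logarithm of the degree for vertex expansion [14] and odd cycle transversal [7]. Lemma 2 below is a form of the "It Ain't Over Till It's Over" theorem [16], and the decoding in Lemma 3 is the usual one [13]. We add a graph construction that keeps $\delta_w$ close to 1, and we mix several restriction rates to obtain the exact order of the second term.

### 3.2 Graphs from conflict systems

A *conflict system of width $M$* consists of a finite set $\Omega$, a positive probability distribution $\mu$ on $\Omega$, and a distribution $P$ on $\Omega^{2M}$ in which every coordinate has distribution $\mu$. The first $M$ entries of a tuple form its left half, and the others its right half. For $F\subseteq\Omega$, let $\mathrm{conf}(F)$ be the probability that both halves contain an element of $F$.

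**Lemma 1.** *From a conflict system of width $M$ and $\epsilon>0$, one can construct in polynomial time a graph $G$ with $\delta_w(G)\le1+\epsilon$ and*
$$\alpha_w(G)=1+2\lambda\epsilon+\epsilon\max_{F\subseteq\Omega}\big(\mu(F)-\lambda\,\mathrm{conf}(F)\big),\qquad\text{where }\lambda=\frac{1+\epsilon}{2M\epsilon}.$$

*Proof.* Each $s\in\Omega$ is a vertex of weight $\mu(s)$. For each tuple $q$ in the support of $P$, add vertices $t_{q,1},\dots,t_{q,2M}$ and a path $a_q\,a'_q\,b'_q\,b_q$. All these vertices have weight $(1+\epsilon)P(q)/(2M)=\lambda\epsilon P(q)$. Join $t_{q,i}$ to the $i$-th entry of $q$. Also join it to $a_q$ if $i\le M$, and to $b_q$ otherwise.

Order $\Omega$ first, then all $t_{q,i}$, then all $a_q$ and $b_q$, and finally the remaining vertices. The neighbors of $s\in\Omega$ have total weight $(1+\epsilon)\mu(s)$. Every other vertex has at most one later neighbor, and that neighbor has the same weight. Thus (1) holds.

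Consider the independent sets that meet $\Omega$ in exactly $\Omega\setminus F$. Let $m_q$ be the number of positions of $q$ whose entry lies in $F$. Exactly $m_q$ of the vertices $t_{q,i}$ are available, and at most two vertices of the path can be used.

If one half of $q$ avoids $F$, we can use $m_q+2$ vertices. Otherwise, taking all available $t_{q,i}$ excludes both $a_q$ and $b_q$, and the maximum is $m_q+1$. Since $\sum_qP(q)m_q=2M\mu(F)$, the best weight for this $F$ is
$$1-\mu(F)+(1+\epsilon)\mu(F)+\lambda\epsilon\,(2-\mathrm{conf}(F)).\qquad\square$$

### 3.3 Conflict systems from unique games

Let $M$ be a sufficiently large integer, and put
$$\ell=\lfloor\ln M\rfloor,\qquad J=\lceil\log_2\ell\rceil,\qquad\kappa_j=20j/\ell\quad(1\le j\le J).$$
In particular, we assume $M>1600$ and $\kappa_J<1$.

**Lemma 2.** *There is $\tau=\tau(M)\in(0,1)$ such that the following holds for $1\le j\le J$. If $f:\{\pm1\}^R\to[0,1]$ has mean at least $2^{-j}$ and all influences at most $\tau$, then a $\kappa_j$-restriction $z$ satisfies $\Pr[f[z]<1/M]<1/4$.*

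*Proof.* Choose $\tau$ so that Theorem 2 holds with $\xi=1/M$ for all of $\kappa_1,\dots,\kappa_J$. Write $\kappa=\kappa_j$, and suppose that $\mathcal B=\{z:f[z]<1/M\}$ has probability at least $1/4$. We have $\mathbb E[f(x)1_{\mathcal B}(z)]\le1/M$, $\Phi^{-1}(2^{-j})\ge-\sqrt{2j}$ and $\Phi^{-1}(3/4)<1$. Hence
$$2/M\ge\Pr[X\le-\sqrt{2j},\ Y\ge1].$$

Write $X=\sqrt{1-\kappa}\,Y+\sqrt\kappa\,Z$, where $Z$ is standard normal and independent of $Y$. Let $r=(\sqrt{2j}+2)/\sqrt\kappa$. The event above occurs whenever $1\le Y\le2$ and $-r-1\le Z\le-r$. Also,
$$(r+1)^2\le(\sqrt{2j}+3)^2/\kappa\le20j/\kappa=\ell.$$
Therefore
$$\frac2M\ge\frac{\Phi(2)-\Phi(1)}{\sqrt{2\pi}}\,e^{-\ell/2}\ge\frac1{20\sqrt M},$$
which contradicts $M>1600$. □

**Lemma 3.** *Assume the UGC. For every sufficiently large fixed $M$, it is NP-hard to distinguish the following cases for a conflict system of width $M$:*

*(a) some $F$ has $\mu(F)=1/2$ and $\mathrm{conf}(F)\le42/\ell$;*

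*(b) every $F$ has $\mu(F)-12\,\mathrm{conf}(F)\le2/\ell$.*

*Proof.* Take a unique game with $\zeta=\tau^2/(4M^2\ell)$, and discard vertices of probability zero. Let $\Omega=B\times\{\pm1\}^R$. Let $\mu$ be the product of the marginal distribution on $B$ and the uniform distribution. Write $(x\circ\pi)_i=x_{\pi(i)}$. A tuple is generated as follows.

1. Choose $u\in A$ from its marginal distribution. Conditionally on $u$, choose $2M$ independent edges $e_i=(u,v_i)$.
2. Choose $j\in[J]$ with probability proportional to $2^{-j}$, and choose a $\kappa_j$-restriction $z$.
3. Choose independent completions $x^1,\dots,x^M$ of $z$ and $x^{M+1},\dots,x^{2M}$ of $-z$.
4. Obtain $y^i$ from $x^i\circ\pi_{e_i}$ by flipping each bit independently with probability $1/(2M^2)$. The $i$-th entry of the tuple is $(v_i,y^i)$.

Each entry has distribution $\mu$. Since $M$ and $R$ are constants, the system can be written down in polynomial time. Note that each $j$ has probability at least $2^{-j}$, and that $\mathbb E[j]\le2$.

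*Completeness.* Suppose that a labeling $L$ has value at least $1-\zeta$. Let $F=\{(v,y):y_{L(v)}=1\}$, so that $\mu(F)=1/2$. One half of the tuple avoids $F$ whenever all $e_i$ are satisfied, no bit $y^i_{L(v_i)}$ was flipped, and $z_{L(u)}\ne*$. Hence
$$\mathrm{conf}(F)\le2M\zeta+1/M+40/\ell\le42/\ell.$$

*Soundness.* Suppose that the value is at most $\zeta$, and fix $F\subseteq\Omega$. For $v\in B$, let $f_v(x)$ be the probability that $(v,y)\in F$, where $y$ is obtained from $x$ by the flips of Step 4. The flips multiply the Fourier coefficient of a set $K$ by $(1-M^{-2})^{|K|}$, so
$$\sum_i\mathrm{Inf}_i(f_v)\le\max_{k\ge0}k(1-M^{-2})^{2k}\le M^2.$$
For $u\in A$, let $f_u(x)=\mathbb E_{e=(u,v)}f_v(x\circ\pi_e)$ and $p_u=\mathbb Ef_u$. Then $\mu(F)=\mathbb E_up_u$.

Call $u$ *influential* if $\mathrm{Inf}_i(f_u)>\tau$ for some $i$, and label it with such an $i$. Influence is convex and at most 1. Thus a random edge $e=(u,v)$ at this vertex has $\mathrm{Inf}_{\pi_e^{-1}(i)}(f_v)\ge\tau/2$ with probability at least $\tau/2$.

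Label each $v\in B$ by a random coordinate of influence at least $\tau/2$, if one exists. There are at most $2M^2/\tau$ such coordinates. Label the remaining vertices arbitrarily. The expected value of this labeling is at least $\Pr[u\text{ is influential}]\cdot\tau^2/(4M^2)$. Hence $u$ is influential with probability at most $1/\ell$.

Now let $u$ be non-influential with $p_u\ge1/\ell$. Choose $j\in[J]$ with $2^{-j}\le p_u\le2^{1-j}$. By Lemma 2, conditionally on this $j$, both $f_u[z]$ and $f_u[-z]$ are at least $1/M$ with probability at least $1/2$.

Given $u$ and $z$, the entries are independent. Each lies in $F$ with probability $f_u[z]$ on the left and $f_u[-z]$ on the right. So, given $u$, both halves meet $F$ with probability at least
$$2^{-j}\cdot\tfrac12(1-1/e)^2\ge p_u/12.$$
These vertices $u$ contribute at most 0 to $\mu(F)-12\,\mathrm{conf}(F)$. The influential vertices contribute at most $1/\ell$, and so do those with $p_u<1/\ell$. This proves (b). □

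### 3.4 Lower bound

**Theorem 3.** *Assume the UGC. There are constants $C,\epsilon_0>0$ such that, for every fixed $0<\epsilon\le\epsilon_0$, it is NP-hard to approximate the weighted independent set problem on graphs with $\delta_w\le1+\epsilon$ within*
$$1+\frac\epsilon2-\frac{C\epsilon}{\ln(1/\epsilon)}.$$

*Proof.* By decreasing $\epsilon$ slightly and enlarging $C$, we may assume that $\epsilon$ is rational. Let $M=\lfloor1/(24\epsilon)\rfloor$, so that $12\le\lambda\le13$ for small $\epsilon$. Apply Lemma 1 to the systems of Lemma 3. The two cases give, respectively,
$$\alpha_w\ge1+2\lambda\epsilon+\epsilon\Big(\frac12-\frac{546}\ell\Big)\qquad\text{and}\qquad\alpha_w\le1+2\lambda\epsilon+\frac{2\epsilon}\ell.$$
For small $\epsilon$, the quotient of these bounds is at least
$$1+\frac{\epsilon(1/2-548/\ell)}{1+28\epsilon}\ge1+\frac\epsilon2-\frac{548\epsilon}\ell-14\epsilon^2.$$
Since $\ell=\ln(1/\epsilon)-O(1)$, the theorem follows. □

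The proof of [10, Theorem 5] shows that WG is exact for $\delta_w\le1$. No conjecture is needed to see that hardness begins immediately above this value.

**Proposition 1.** *For every fixed $\epsilon>0$, the problem has no polynomial-time approximation scheme on graphs with $\delta_w\le1+\epsilon$, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* We may take $\epsilon\le1/2$ rational. Let $H$ be a cubic graph with $n$ vertices and independence number $\alpha(H)$. Let $M=1$, and let $P$ be uniform on the ordered pairs of adjacent vertices. If $F$ spans $e(F)$ edges, then $\mathrm{conf}(F)=2e(F)/(3n)$.

Since $\lambda\ge3/2$ and $|F|-e(F)\le\alpha(H)$, the maximum in Lemma 1 equals $\alpha(H)/n$. Thus $\alpha_w=2+\epsilon+\epsilon\,\alpha(H)/n$. As $\alpha(H)\ge n/4$, an approximation scheme would give one for cubic graphs, contrary to [1]. □

## 4 Semi-definite programming

### 4.1 Previous results

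Karger, Motwani and Sudan [11] and Halperin [8] round an SDP by keeping the vertices with a large Gaussian projection and then removing conflicts. We shift each projection by a multiple of the vertex's SDP bias, as Charikar, Makarychev and Makarychev [6] do for nearly satisfiable 2-SAT.

In our setting the greedy set is already within $O(\epsilon W)$ of the optimum, so the rounding must lose much less than $\epsilon W$. We therefore use the rounded set only as a supply of vertices to exchange with the greedy set. The loss in this exchange is bounded by the weight of a vertex cut.

### 4.2 SDP relaxation

We use a unit vector $a_0$ and a vector $a_v$ for each vertex, and write $x_v=\langle a_0,a_v\rangle$:
$$\begin{array}{rll}
\text{maximize}&\sum_vw_vx_v,\\
\text{subject to}&\|a_v\|^2=x_v&\text{for all }v\in V,\\
&\langle a_u,a_v\rangle=0&\text{for all }(u,v)\in E,\\
&\|p-q\|^2\le\|p-r\|^2+\|r-q\|^2&\text{for all }p,q,r\in\{a_v,\,a_0-a_v:v\in V\}.
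\end{array}\tag{3}$$
Setting $a_v=a_0$ on an independent set and $a_v=0$ elsewhere is feasible, so the optimum is at least $\alpha_w$. Every feasible solution has $0\le x_v\le1$ and
$$1-x_u-x_v=\|a_0-a_u-a_v\|^2\ge0\quad\text{for }(u,v)\in E. \tag{4}$$
As usual, we ignore the arbitrarily small numerical errors in solving (3) and in sampling normal variables.

### 4.3 Algorithm

Let $0<\epsilon\le1$ and $\delta_w(G)\le1+\epsilon$. Put
$$\theta=\frac{\Phi(-6)}{240},\qquad\Lambda=\frac2\theta+2\ln\frac1\epsilon,\qquad\eta=\frac\theta\Lambda.$$
We first apply Theorem 1, work on $H$ if it is nonempty, and add $V_1$ at the end. This preserves any approximation ratio. After scaling, we may thus assume
$$W=1\quad\text{and}\quad\alpha_w\le1/2.$$
Fix an ordering satisfying (1), and solve (3). The algorithm, which we call WGB, outputs the heaviest of the following sets.

1. The greedy set $S$. We write $T=V\setminus S$.
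2. The sets $I_r$ for $0\le r<1/2$. Let $A_r=\{v:x_v>1/2+r\}$ and $B_r=\{v:x_v<1/2-r\}$. Then $I_r$ is the union of $A_r$ and the greedy set of $G-A_r-B_r$.
3. A maximum weight independent set of $G[S\cup X']$, where $X'$ is defined next.

Let $b_v=a_v$ for $v\in T$, and $b_v=a_0-a_v$ for $v\in S$. Let $y_v=\|b_v\|^2=\langle a_0,b_v\rangle$. Thus $y_v=x_v$ on $T$ and $y_v=1-x_v$ on $S$. Choose a standard Gaussian vector $g$, and define
$$h_v=\Lambda(y_v-\tfrac12)+\langle g,\,b_v-\tfrac12a_0\rangle.$$
Let $X=\{t\in T:h_t>1\}$. The set $X'$ consists of the vertices of $X$ that have no earlier neighbor in $X$.

By (4), all neighbors of $A_r$ lie in $B_r$, so $I_r$ is independent. There are at most $|V|+1$ distinct sets $I_r$. Both $S$ and $X'$ are independent, so the graph in Step 3 is bipartite and can be solved by a minimum cut computation. Hence WGB runs in polynomial time.

### 4.4 Approximation ratio

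Define the *surplus* of a set $I$ by $\sigma(I)=(2+\epsilon)w(I)-1$. By (2), $\sigma(S)\ge0$. In Lemmas 4–6 we assume that
$$\alpha_w\ge\tfrac12-\eta\epsilon,\qquad\sigma(S)<\eta\epsilon,\qquad\sigma(I_r)<\eta\epsilon\ \text{ for all }r. \tag{5}$$

For each $t\in T$, fix an earlier neighbor $p(t)\in S$, called its *parent*. Let $\beta_t=y_{p(t)}-y_t$, which is nonnegative by (4). Let $\beta_s=0$ for $s\in S$.

**Lemma 4.** *We have $\sum_vw_v|y_v-\frac12|\le4\eta$ and $\sum_vw_v\beta_v\le6\eta\epsilon$.*

*Proof.* Applying (2) to $G-A_r-B_r$ gives $\sigma(I_r)\ge(1+\epsilon)w(A_r)-w(B_r)$. Let
$$m_+=\sum_vw_v\max(x_v-\tfrac12,0),\qquad m_-=\sum_vw_v\max(\tfrac12-x_v,0).$$
Integrating over $r$ gives $(1+\epsilon)m_+-m_-\le\eta\epsilon/2$. The SDP value is at least $\alpha_w$, so $m_--m_+\le\eta\epsilon$. Adding these inequalities yields $m_+\le3\eta/2$, and then $m_++m_-\le4\eta$. Since $|y_v-\frac12|=|x_v-\frac12|$, the first claim follows.

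By (1), the children of $s\in S$ have total weight at most $(1+\epsilon)w_s$. Hence
$$\begin{aligned}
\sum_vw_v\beta_v&\le(1+\epsilon)\sum_{s\in S}w_sy_s-\sum_{t\in T}w_ty_t
=\epsilon\sum_{s\in S}w_sy_s+w(S)-\sum_vw_vx_v\\
&\le\epsilon\big(\tfrac12w(S)+4\eta\big)+w(S)-\tfrac12+\eta\epsilon
=\tfrac12\sigma(S)+5\eta\epsilon\le6\eta\epsilon.\qquad\square
\end{aligned}$$

Let $\vec G$ be the digraph on $V$ with an arc $p(t)\to t$ for each $t\in T$, and an arc $t\to s$ for each $t\in T$ and $s\in N^+(t)\cap S$. Removing a vertex from $S$ lets us try to insert its children, and inserting $t$ forces us to remove its out-neighbors. We will start this process in $Q$ and stop it before it reaches $Q'$, where
$$Q=\{s\in S:h_s\ge2\},\qquad Q'=\{v\in V:h_v\le1\}.$$

**Lemma 5.** *Let $Z$ be a lightest vertex set that meets every directed path of $\vec G$ from $Q$ to $Q'$, endpoints included. Then $\mathbb E\,w(Z)\le26\theta\epsilon$.*

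*Proof.* Define
$$D(u,v)=\tfrac12\big(\|b_u-b_v\|^2+y_u-y_v\big)=y_u-\langle b_u,b_v\rangle.$$
By (3), $D$ satisfies the triangle inequality. Adjacent vertices $s\in S$ and $t\in T$ have $\langle b_s,b_t\rangle=y_t$. Thus $D(u,v)=\beta_v$ for every arc $u\to v$.

Let $k=\lceil1/(\theta\epsilon)\rceil$. Call a directed path *short* if it has fewer than $k$ vertices and the sum of $\beta$ over its vertices is less than $1/(4\Lambda)$. This property does not depend on $g$. A short path from $u$ to $v$ has $D(u,v)\le1/(4\Lambda)$.

The difference $h_u-h_v$ is normal with mean $\Lambda(y_u-y_v)$ and variance $\|b_u-b_v\|^2$. For a short path, Markov's inequality therefore gives
$$\Pr[h_u-h_v\ge1]\le e^{-2\Lambda}\,\mathbb E\,e^{2\Lambda(h_u-h_v)}=e^{-2\Lambda+4\Lambda^2D(u,v)}\le e^{-\Lambda}.$$

Let $Y$ be the set of vertices $v$ that end a short path from some $u$ with $h_u-h_v\ge1$. Every arc out of a vertex $u$ ends in $N^+(u)$. By (1) and induction, the weight of the last vertex, summed over all directed paths with $i$ arcs, is at most $(1+\epsilon)^i$. Hence
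$$\mathbb E\,w(Y)\le e^{-\Lambda}\sum_{i<k}(1+\epsilon)^i\le\frac{e^{-\Lambda+\epsilon k}}\epsilon\le\epsilon e^{1-1/\theta}\le\theta\epsilon.$$

Give each vertex the length $l_v=1/k+4\Lambda\beta_v+1_Y(v)$. A path from $Q$ to $Q'$ either is not short or ends in $Y$, so its total length is at least 1. Let $\mathrm{dist}(v)$ be the least length of a path from $Q$ to $v$, counting both ends, or $\infty$ if there is no such path.

For $r\in(0,1]$, the set $\{v:\mathrm{dist}(v)-l_v<r\le\mathrm{dist}(v)\}$ meets every path from $Q$ to $Q'$. Indeed, it contains the first vertex of the path with $\mathrm{dist}(v)\ge r$. For uniform $r$, this set contains $v$ with probability at most $l_v$. By Lemma 4,
$$w(Z)\le\sum_vw_vl_v\le\theta\epsilon+24\Lambda\eta\epsilon+w(Y)=25\theta\epsilon+w(Y).$$
Taking expectations proves the lemma. □

**Lemma 6.** *The set found in Step 3 has expected weight at least $w(S)+5\theta\epsilon$.*

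*Proof.* Note that $\sigma(S)=(1+\epsilon)w(S)-w(T)$. Let $T_2$ be the set of vertices of $T$ with at least two earlier neighbors in $S$. Summing (1) over $S$ gives $w(T)+w(T_2)\le(1+\epsilon)w(S)$, that is,
$$w(T_2)\le\sigma(S). \tag{6}$$
The numbers $(1+\epsilon)w_s-w(p^{-1}(s))$, for $s\in S$, are nonnegative and sum to $\sigma(S)$. Thus
$$w(p^{-1}(S'))\ge(1+\epsilon)w(S')-\sigma(S)\quad\text{for all }S'\subseteq S. \tag{7}$$

Take $Z$ from Lemma 5. Let $U$ be the set of vertices reachable from $Q\setminus Z$ in $\vec G-Z$. Then $U$ avoids $Q'$, so $U\cap T\subseteq X$. Define
$$I=\big(S\setminus(U\cup Z)\big)\cup\big((U\cap X')\setminus T_2\big).$$

We check that $I$ is independent. Let $t\in(U\cap X')\setminus T_2$, and let $s\in S$ be a neighbor of $t$. If $s$ is later than $t$, then $t\to s$ is an arc, so $s\in U\cup Z$. If $s$ is earlier, then $s=p(t)$. The only arc into $t$ comes from $p(t)$, and $t\notin Q$, so $s\in U$. In both cases $s\notin I$.

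All children of $U\cap S$ lie in $U\cup Z$. Using (6), (7) and $U\cap S\supseteq Q\setminus Z$, we obtain
$$\begin{aligned}
w(I)-w(S)&\ge\epsilon\,w(U\cap S)-w(Z)-2\sigma(S)-w(X\setminus X')\\
&\ge\epsilon\,w(Q)-2w(Z)-2\theta\epsilon-w(X\setminus X').
\end{aligned}\tag{8}$$

It remains to estimate $w(Q)$ and $w(X\setminus X')$. We have $w(S)\ge1/3$. By Lemma 4, the vertices with $y_v<1/2-1/\Lambda$ have total weight at most $4\eta\Lambda=4\theta\le1/12$. Since $\|b_s-\frac12a_0\|=1/2$, every other $s\in S$ lies in $Q$ with probability at least $\Phi(-6)$. Hence
$$\mathbb E\,w(Q)\ge\Phi(-6)/4=60\theta.$$

For adjacent $t,t'\in T$, put $\gamma=1-x_t-x_{t'}$. By (4), $h_t+h_{t'}$ is normal with mean $-\Lambda\gamma$ and variance $\gamma$. Thus $\mathbb E\,e^{2\Lambda(h_t+h_{t'})}=1$, and both vertices lie in $X$ with probability at most $e^{-4\Lambda}$. By (1),
$$\mathbb E\,w(X\setminus X')\le e^{-4\Lambda}\sum_{t\in T}w(N^+(t))\le2e^{-4\Lambda}\le\theta\epsilon.$$

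The expectation of (8) is therefore at least $(60-52-2-1)\theta\epsilon$. Since $I\subseteq S\cup X'$, the set found in Step 3 is at least as heavy as $I$. □

**Theorem 4.** *There is a constant $c>0$ such that, for every $0<\epsilon\le1$, the randomized algorithm WGB has approximation ratio at most*
$$1+\frac\epsilon2-\frac{c\,\epsilon}{\ln(2/\epsilon)}$$
*on graphs with $\delta_w\le1+\epsilon$.*

*Proof.* If $\alpha_w<1/2-\eta\epsilon$, then (2) gives ratio at most $(2+\epsilon)(1/2-\eta\epsilon)\le1+\epsilon/2-\eta\epsilon$.

Otherwise the output has expected surplus at least $\eta\epsilon$. This is immediate if (5) fails, and it follows from Lemma 6 if (5) holds. Since $\alpha_w\le1/2$ and $\eta\le1/2$, the ratio is at most
$$\frac{1+\epsilon/2}{1+\eta\epsilon}\le1+\frac\epsilon2-\eta\epsilon.$$
Finally, $\eta=\theta/\Lambda\ge c/\ln(2/\epsilon)$ for an absolute constant $c>0$. □

**Corollary 1.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The infimum of the ratios of randomized polynomial-time algorithms on graphs with $\delta_w\le1+\epsilon$ is $1+\epsilon/2-\Theta(\epsilon/\log(1/\epsilon))$ as $\epsilon\to0$.*

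*Proof.* Theorem 4 gives the upper bound. The graphs in Theorem 3 have bounded total weight. An algorithm with ratio below the gap in that proof would therefore distinguish the two cases with constant probability, which can be amplified by repetition. □

## 5 Weighted average degree

The two ratios of WGL have the same form, but the analogue of Theorem 3 does not hold for $\overline d_w$ unless $\mathrm P=\mathrm{NP}$. Standard reduction rules already improve the first-order term. As in [10], we exclude isolated vertices, so that $\overline d_w\ge1$.

**Proposition 2.** *On graphs without isolated vertices, ratio $(\overline d_w^{\,2}+5)/6$ can be achieved in polynomial time. For $\overline d_w=1+\epsilon$, this is $1+\epsilon/3+\epsilon^2/6$.*

*Proof.* Apply the following rules for as long as they remove vertices.

- Select a vertex that has become isolated.
- If $v$ has a single neighbor $u$ and $w_v\ge w_u$, select $v$ and delete both.
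- If $v$ has a single neighbor $u$ and $w_v<w_u$, delete $v$ and subtract $w_v$ from $w_u$. At the end, select $v$ if $u$ is not selected.
- Apply Theorem 1.

A solution of the reduced graph lifts to a solution of $G$ with the same additive error. If the final graph is empty, we obtain an optimal solution. Otherwise, let $W'$ be its total weight and $d'$ its weighted average degree. Then $d'\ge2$, and its optimum is at most $W'/2$. Weights and degrees have not increased, so
$$W'(d'-1)\le\sum_{v\in V}w_v(d(v)-1)=\epsilon W.$$
The additive error of WG on the final graph is at most
$$\frac{W'}2-\frac{W'}{d'+1}=\frac{W'(d'-1)}{2(d'+1)}\le\frac{\epsilon W}6.$$
Output the better of the lifted solution and the solution of WG on $G$. Its weight is at least $W/(2+\epsilon)$, so the ratio is at most $1+\epsilon(2+\epsilon)/6$. □

## 6 Conclusion

Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we showed that the ratio $(\delta_w+1)/2$ is optimal to first order as $\delta_w=1+\epsilon$ tends to 1, and that the largest possible improvement has order $\epsilon/\log(1/\epsilon)$. We did not determine the constant in this second term. For the weighted average degree of graphs without isolated vertices, the first-order constant is at most $1/3$, and its exact value remains open.
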